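# Efficient Estimation of a Regression Derivative under Unknown Error Distribution and Unknown Serial Dependence by Combining Running Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the derivative of the mean function in a fixed-design location–scale model whose errors are stationary with an unknown joint law. A weighted quantile average estimator is shown to be asymptotically normal, with the smallest variance possible for its bias even when that law is known. This variance is given by the inverse of a long-run Fisher information matrix. Under moment and Fisher information conditions, the result holds for rapidly mixing errors, with no parametric model for their dependence. It also holds for long-memory errors with a Gaussian copula, provided the information matrix is nonsingular. For this second class we find the matrix in closed form. It is singular only for normal errors and, when the scale is unknown and varying, for lognormal errors. When a varying scale is combined with correlations decaying like $k^{-\alpha}$, an extra error of order $n^{-\alpha/2}$ appears. It is negligible for $\alpha>4/7$ and cannot be removed when the marginal law is unknown.

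**Keywords:** derivative estimation; weighted quantile average estimator; adaptive efficiency; Fisher information; strong mixing; long memory

## 1. Introduction

We observe a location–scale regression on an equally spaced grid:

$$Y_i=m(t_i)+\sigma(t_i)\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where $(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary with mean zero. The target is $m'(t_0)$. In *Model 1*, $\sigma\equiv1$, so that any constant scale is absorbed into the errors. In *Model 2*, $\sigma$ is an unknown smooth function.

Least squares wastes information when the errors are not normal, and several quantiles can be pooled to recover it. Zou and Yuan [1] proposed composite quantile regression, and Kai et al. [2] developed its local version. Zhao and Xiao [3] showed that optimal weights approach the Cramér–Rao bound for independent errors. Sun et al. [4] treated asymmetric errors. For $m'$, with independent errors and a random design, Zhou et al. [5] obtained the best average of local quantile estimators under two linear constraints on the weights. Other methods that adapt to the law of independent errors are given in [6–8].

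Dependent errors carry information in their joint law as well. Efficient adaptive procedures are known when a parametric filter reduces the errors to independent innovations, as in Kreiss [9] and Hallin et al. [10]. Gaussian long memory slows the rate of nonparametric regression [11], and M-estimators then behave like the mean [12]. For transformed Gaussian errors, kernel trend estimators [13] and rank tests [14] have been analyzed at long-memory rates. To our knowledge, no estimator was known to be efficient when both the marginal law and the form of the dependence are unspecified.

In this article we construct such an estimator for the two classes of errors in Condition (C4) below. It is not told which class the errors belong to, and it estimates no density, spectrum or memory parameter. We also prove the matching lower bound, compute it under long memory, and show that the restrictions needed in that case cannot be dropped.

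Several ingredients are borrowed. The weight formula is that of [5], which has the form of Lloyd's estimator [15]. We apply it to quantiles of weighted means, in the spirit of Serfling [16]. The weights are fitted to low-frequency variation, as in Robinson's narrow-band least squares [17]. Lemma 1(b) refines a block correlation bound of the type proved by Bai and Taqqu [18].

Section 2 defines the estimator and gives its limit law. Section 3 establishes its efficiency, and Section 4 works out examples. Section 5 contains the proofs, and Section 6 concludes.

## 2. Methodology

Put $b(x)=1$ in Model 1 and $b(x)=(1,x)^T$ in Model 2. A *test function* is a constant plus a smooth, compactly supported function of finitely many errors. Let $\ell_0$ be a square integrable function of the whole error sequence, with shifts $\ell_i$. We call $(\ell_i)$ the *scores* if

$$E\{b(\varepsilon_i)\,\partial_i\phi\}=E(\phi\,\ell_i)\quad\text{for all } i \text{ and all test functions }\phi,\tag{2}$$

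where $\partial_i=\partial/\partial\varepsilon_i$. For independent errors with density $f$, these are the usual location and scale scores $-\{(bf)'/f\}(\varepsilon_i)$. For a kernel $K$, write $\mu_j=\int u^jK(u)du$ and $\nu_j=\int u^jK^2(u)du$.

We use the following conditions, for some $\delta>0$.

**(C1)** $(m,\sigma)\in\Theta(L)$. This means that $m,\sigma\in C^3[0,1]$, their derivatives of orders 0 to 3 are bounded by $L$, and $\sigma\ge1/L$. Both functions may depend on $n$.

**(C2)** $t_0\in(0,1)$, $h\asymp n^{-1/7}$, and $K$ is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$.

**(C3)** The error law does not depend on $n$, its finite-dimensional distributions have densities, and $E|\varepsilon_0|^{2+2\delta}<\infty$.

**(C4)** One of the following holds.

- **(C4a)** *Weak dependence.* The strong mixing coefficients decay faster than every power. The scores exist, $\ell_0\in L^{2+\delta}$, and $\|\ell_0-E(\ell_0\mid\varepsilon_{-k},\dots,\varepsilon_k)\|_{2+\delta}=O(k^{-2})$.
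- **(C4b)** *Long memory.* $\varepsilon_i=G(Z_i)$ with $G=F^{-1}\circ\Phi$. Here $Z$ is a stationary standard Gaussian sequence with covariances $r(k)=c_rk^{-\alpha}+O(k^{-1-\delta})$, where $c_r>0$ and $0<\alpha<1$. Its spectral density $f_Z$ is bounded away from zero. The law $F$ has an absolutely continuous density $f$, the set $\{f>0\}$ is an interval, and $\int(1+x^2)f'^2/f<\infty$.

### 2.1. Long-Run Information

Under (C3) and (C4), the scores exist and the series

$$\mathcal I=\sum_{k\in\mathbb Z}E(\ell_0\ell_k^T)$$

converges absolutely (Lemma 3). It is a scalar in Model 1 and a $2\times2$ matrix in Model 2. When it is nonsingular, put

$$V=(\mathcal I^{-1})_{11}.$$

### 2.2. Weighted Running Quantile Average Estimation

A *generalized quantile* $Q(y)$ of a finite vector $y=(y_0,y_1,\dots)$ is an order statistic of finitely many numbers $a_l^Ty+c_l$. The vectors $a_l$ are rational, with entries summing to one. The offsets $c_l$ are rational in Model 1 and zero in Model 2. Ordinary sample quantiles and quantiles of pairwise means are examples.

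List all generalized quantiles as $Q_1,Q_2,\dots$, with $Q_1(y)=y_0$. Allowing repetitions, arrange that $Q_k$ involves only $y_0,\dots,y_{k-1}$ and has $\|a_l\|_1+|c_l|\le k$. Let $q=\lceil\log\log n\rceil$ and $n'=n-q+1$, and form the running quantiles

$$Y_{k,i}=Q_k(Y_i,\dots,Y_{i+q-1}),\qquad k\le q,\quad i\le n'.$$

Let $w_i$ be the weights of the local quadratic least squares estimator of $m'(t_0)$, with kernel $K$ and bandwidth $h$.

To choose how to combine the quantiles, put $N=\lfloor nh\rfloor$ and cut the sample into $S=\lfloor n'/(4N)\rfloor$ consecutive segments of length $4N$. Let $u_{s,i}$ equal $(20N)^{-1/2}$ times $1,-3,3,-1$ on the four quarters of segment $s$, and zero elsewhere. Define $X_s,\hat c\in\mathbb R^q$ and a matrix $\hat H$ by

$$X_{s,k}=\sum_iu_{s,i}Y_{k,i},\qquad \hat c_k=\frac1{n'}\sum_{i\le n'}(Y_{k,i}-Y_i),\qquad \hat H=\frac1S\sum_{s\le S}X_sX_s^T+\frac1qI_q .$$

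Let $\hat\omega$ minimize $\omega^T\hat H\omega$ subject to $\mathbf 1^T\omega=1$ and $\hat c^T\omega=0$. The problem is feasible because $\hat c_1=0$. If $\hat c\ne0$, then

$$\hat\omega=\frac{(\hat c^T\hat H^{-1}\hat c)\hat H^{-1}\mathbf 1-(\mathbf 1^T\hat H^{-1}\hat c)\hat H^{-1}\hat c}{(\hat c^T\hat H^{-1}\hat c)(\mathbf 1^T\hat H^{-1}\mathbf 1)-(\mathbf 1^T\hat H^{-1}\hat c)^2}.$$

The estimator is

$$\hat m'(t_0)=\sum_{k=1}^q\hat\omega_k\sum_iw_iY_{k,i}.\tag{3}$$

Write $B_n(m)=\sum_iw_im(t_i)-m'(t_0)$ for the least squares bias. It is $O(h^2)$, and for fixed $m$ it equals $\frac16m'''(t_0)\frac{\mu_4}{\mu_2}h^2+o(h^2)$.

**Theorem 1.** *Assume (C1)–(C4), and let $\mathcal I$ be nonsingular. Then*

$$\frac{\sqrt{nh^3}}{\sigma(t_0)}\Big\{\hat m'(t_0)-m'(t_0)-B_n(m)-\sigma'(t_0)\Delta_n\Big\}\xrightarrow{D}N\Big(0,\frac{\nu_2}{\mu_2^2}V\Big),$$

*where $\Delta_n=0$ under (C4a) and $\Delta_n=O_p(n^{-\alpha/2})$ under (C4b).*

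**Remark 1.** Since $\sqrt{nh^3}\asymp n^{2/7}$, the term $\sigma'(t_0)\Delta_n$ can be dropped except in Model 2 under (C4b) with $\alpha\le4/7$.

## 3. Comparison of Asymptotic Efficiency

As in [2,5], we compare the variances of estimators that have the same bias. Let

$$\mathcal R_n(L)=\inf_{\tilde m'}\ \sup_{(m,\sigma)\in\Theta(L)}E\min\Big[\frac{nh^3}{\sigma^2(t_0)}\{\tilde m'-m'(t_0)-B_n(m)\}^2,\ L\Big].$$

The infimum is over all estimators, including those that use the true joint law of the errors.

**Theorem 2.** *Assume (C2)–(C4), and let $\mathcal I$ be nonsingular. Then*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathcal R_n(L)\ge\frac{\nu_2}{\mu_2^2}V.$$

*If $B_n(m)$ is deleted from the definition of $\mathcal R_n(L)$, the lower limit in $n$ is still positive for large $L$. Hence the rate $n^{-2/7}$ cannot be improved.*

Theorem 1 holds along every sequence in $\Theta(L)$. The estimator (3) therefore attains this bound, outside the case excluded in Remark 1.

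To evaluate $\mathcal I$ under (C4b), normalize $f_Z$ so that its Fourier coefficients are $r(k)$, and let $r^*(k)$ be those of $1/f_Z$. Define $g$ and its Hermite coefficients $\gamma_j$ by

$$g(z)=\frac{b(G(z))}{G'(z)}=\sum_{j\ge0}\gamma_j\frac{\mathrm{He}_j(z)}{\sqrt{j!}} .$$

Let $\mathcal I_0$ be the information for independent errors with marginal law $F$.

**Theorem 3.** *Assume (C3).*

*(a) Under (C4a), $\mathcal I$ is nonsingular. Moreover, $V$ is at most the least squares variance factor $\sum_k\operatorname{cov}(\varepsilon_0,\varepsilon_k)$.*

*(b) Under (C4b),*

$$\mathcal I=\sum_{j\ge1}\Big\{j+\sum_{k\in\mathbb Z}r^*(k)r(k)^j\Big\}\gamma_j\gamma_j^T\ \succeq\ \mathcal I_0-\gamma_0\gamma_0^T.\tag{4}$$

*In Model 1, $\mathcal I=0$ if and only if $F$ is normal. In Model 2, $\mathcal I$ is singular if and only if $F$ is normal or an affine image of a lognormal law.*

The lower bound in (4) does not involve $r$. However strong the long memory, the loss of information relative to independent errors is at most the rank-one matrix $\gamma_0\gamma_0^T$.

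The next theorem shows that neither the nonsingularity assumption nor the term $\Delta_n$ can be removed from Theorem 1. For normal errors, part (a) is the derivative version of the bound in [11].

**Theorem 4.** *Assume (C3) and (C4b), and let $t_0\in(0,1)$.*

*(a) Let $\mathcal I$ be singular and $L$ large. There is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{\Theta(L)}P\big\{|\tilde m'-m'(t_0)|\ge c\,n^{-2\alpha/(6+\alpha)}\big\}\ge c .$$

*(b) In Model 2, fix $(m,\sigma)\in\Theta(L)$ with $\sigma'(t_0)\ne0$. There are centered laws $F_n\to F$ weakly and numbers $c_n\asymp n^{-\alpha/2}$ such that no estimator of the derivative has error $o_p(n^{-\alpha/2})$ under both $(m,\sigma,F,r)$ and $(m+c_n\sigma,\sigma,F_n,r)$.*

## 4. Examples

The following comparisons are analytic. We report no simulations.

### 4.1. Homoscedastic Model

**Example 1.** Let the errors be a Markov chain of unknown finite order $p$, with a positive, locally Lipschitz transition density. Then $-\ell_i$ is the derivative in $\varepsilon_i$ of the log density of $(\varepsilon_{i-p},\dots,\varepsilon_{i+p})$. Thus (C4a) reduces to its mixing and moment requirements.

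In particular, consider a causal autoregression with coefficients $\rho_j$ whose innovations have variance $v_e$ and Fisher information $I_e$. Then $\mathcal I=I_e(1-\sum\rho_j)^2$, and the efficiency of (3) relative to least squares is $v_eI_e$. This equals 2 for Laplace innovations.

**Example 2.** Under (C4b), let $F$ be the Laplace law with variance one. Then $\mathcal I_0=2$ and

$$\gamma_0=\sqrt2\int\min\{\Phi(z),1-\Phi(z)\}\,dz=2/\sqrt\pi .$$

Hence $V\le(2-4/\pi)^{-1}<1.38$ for every $\alpha$ and every admissible $r$. The corresponding factor for least squares diverges like $(nh)^{1-\alpha}$.

**Example 3.** Under (C4b) with $r\ge0$, consider influence functions of a single error, such as those in [1–5]. Write $\psi(\varepsilon_0)=\sum_{j\ge1}p_j\mathrm{He}_j(Z_0)/\sqrt{j!}$, normalized by $E(\psi\ell_0)=\sum_jp_{j+1}\sqrt{j+1}\,\gamma_j=1$. Its long-run variance $\sum_jp_j^2\sum_kr(k)^j$ is infinite unless $p_j=0$ for $j\le1/\alpha$. By the Cauchy–Schwarz inequality, it is therefore at least

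$$\Big\{\sum_{j\ge\lfloor1/\alpha\rfloor}(j+1)\gamma_j^2\Big\}^{-1}.$$

For fixed non-normal $F$, this tends to infinity as $\alpha\to0$, while $V$ stays bounded. The gain from using neighboring observations jointly is thus unbounded.

### 4.2. Heteroscedastic Model

**Example 4.** For independent errors, $V=(\mathcal I_0^{-1})_{11}$. The quantile average in [5] has influence function $\psi=\sum_k\omega_k\{\tau_k-1(\varepsilon_0\le c_k)\}/f(c_k)$, where $c_k=F^{-1}(\tau_k)$. Its two constraints say exactly that $E(\psi\ell_0)=(1,0)^T$. Its variance factor is therefore at least $V$.

**Example 5.** Under (C4b) with symmetric $f$, one coordinate of $g$ is even and the other is odd. Then (4) is diagonal, so $V$ is the same in both models. Centered lognormal errors behave very differently. The rate $n^{-2/7}$ is attained for them in Model 1, and is impossible in Model 2.

## 5. Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line, and $e_1$ is the first unit vector. In Model 1, all second coordinates are to be read as zero. By (C3), mollification and cutoff extend (2) to all Lipschitz functions of finitely many errors.

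A *statistic of length $M$* is a square integrable function $\Psi$ of $M$ consecutive errors. Its shifts are $\Psi_i$, with $\Psi_0=\Psi$. Put

$$\Gamma(\Psi,\Psi')=\sum_k\operatorname{cov}(\Psi_0,\Psi'_k),\qquad\Gamma(\Psi)=\Gamma(\Psi,\Psi),\qquad D\Psi=\sum_iE(\Psi\ell_i).$$

The form $\Gamma$ is positive semidefinite wherever its series converge absolutely. By (2), only the $M$ indices on which $\Psi$ depends contribute to $D\Psi$.

Let $J_0(\Psi)=E\Psi$. Under (C4a), put $R=0$. Under (C4b), put $R=\lfloor1/\alpha\rfloor$, and let $J_j(\Psi)$ be the $j$th derivative at $a=0$ of the mean of $\Psi$ when every $Z_i$ is replaced by $Z_i+a$. Call $\Psi$ *reduced* if $J_0(\Psi)=\dots=J_R(\Psi)=0$. Since $E\,\mathrm{He}_j(Z_0+a)=a^j$, we can write

$$\Psi=J_0(\Psi)+\Psi^\circ+\sum_{j=1}^RJ_j(\Psi)\,\mathrm{He}_j(Z_0)/j!\tag{5}$$

with $\Psi^\circ$ reduced.

We record some consequences of (C4b). The Fourier coefficients of $|1-e^{i\lambda}|^{\alpha-1}$ are $ck^{-\alpha}+O(k^{-1-\alpha})$, and those of its reciprocal are summable. Hence $|1-e^{i\lambda}|^{1-\alpha}f_Z(\lambda)$ has summable Fourier coefficients and is everywhere positive. Wiener's lemma gives $\sum|r^*(k)|<\infty$. Also $\sum r^*(k)=0$ and $f_Z(\lambda)\asymp|\lambda|^{\alpha-1}$.

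The variables $Z_i^*=\sum_kr^*(k)Z_{i+k}$ satisfy $E(Z_i^*Z_j)=1(i=j)$ and $E(Z_i^*Z_j^*)=r^*(i-j)$. A sum of at most $M$ consecutive $Z_i^*$ has variance at most

$$C\int\min(M^2,\lambda^{-2})|\lambda|^{1-\alpha}d\lambda\le CM^\alpha .$$

Let $\Sigma$ be the covariance matrix of any finite block of $Z$. Let $x$ be a vector supported on $M$ consecutive indices of that block, and let $\mathrm{TV}(x)$ be the total variation of $x$ extended by zero. The variable $x^T\Sigma^{-1}Z$ is the conditional mean of $\sum x_iZ_i^*$ given the block. Summation by parts therefore yields

$$x^T\Sigma^{-1}x\le CM^\alpha\,\mathrm{TV}(x)^2.\tag{6}$$

**Lemma 1.** *Let $\Psi,\Psi'$ depend on the same $M$ consecutive errors, and let $|k|\ge4M$.*

*(a) Under (C4a), $|\operatorname{cov}(\Psi_0,\Psi_k')|\le Ck^{-2}\|\Psi\|_{2+\delta}\|\Psi'\|_{2+\delta}$.*

*(b) Under (C4b), $|J_j(\Psi)|\le CM^{j\alpha/2}\|\Psi\|_2$ for $j\le R$, and*

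$$|\operatorname{cov}(\Psi_0,\Psi'_k)|\le C(M/|k|)^\alpha\|\Psi\|_2\|\Psi'\|_2.$$

*If either statistic is reduced, the exponent $\alpha$ can be replaced by $1+c$.*

**Proof of Lemma 1.** Part (a) is Davydov's covariance inequality.

For (b), take $k>0$. Let $\Sigma$ be the covariance matrix of the block, so that $\Sigma\succeq cI$, and put $v=\Sigma^{-1/2}\mathbf 1$. By (6), $|v|^2\le CM^\alpha$. The two whitened blocks have cross-covariance

$$C_k=\Sigma^{-1/2}\{r(k+j-i)\}_{i,j\le M}\Sigma^{-1/2}.$$

The remainder in the expansion of $r$ contributes at most $CMk^{-1-\delta}$ to the operator norm of $C_k$. For the main term, write

$$(k+j-i)^{-\alpha}=k^{-\alpha}\sum_{l\ge0}\binom{-\alpha}{l}\Big(\frac Mk\Big)^l\Big(\frac jM-\frac iM\Big)^l .$$

The last factor is a signed sum of $2^l$ products $x_iy_j$, where $x$ and $y$ are monotone with entries in $[0,1]$. By (6), the terms with $l\ge1$ contribute at most $C(M/k)^\alpha\sum_{l\ge1}(2M/k)^l$. Thus

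$$\|C_k-c_rk^{-\alpha}vv^T\|\le C(M/k)^{1+c},\qquad\|C_k\|\le\min\{1,C(M/k)^\alpha\}.$$

Let $A_j$ and $A_j'$ be the Hermite coefficient tensors of $\Psi$ and $\Psi'$ in whitened coordinates. Then

$$\|\Psi\|_2^2=\sum_{j\ge0}\frac{|A_j|^2}{j!},\qquad J_j(\Psi)=\langle A_j,v^{\otimes j}\rangle,\qquad\operatorname{cov}(\Psi_0,\Psi_k')=\sum_{j\ge1}\frac{\langle A_j,C_k^{\otimes j}A_j'\rangle}{j!}.$$

The first two claims follow. If one statistic is reduced, replacing $C_k$ by $c_rk^{-\alpha}vv^T$ makes the terms with $j\le R$ vanish, with an error of the stated order. The other terms total at most $\|C_k\|^{R+1}\|\Psi\|_2\|\Psi'\|_2$, and $(R+1)\alpha>1$. □

In particular, a reduced statistic of length $M$ satisfies

$$\sum_k|\operatorname{cov}(\Psi_0,\Psi_k)|\le CM\|\Psi\|_2^2+CM^{-1}\|\Psi\|_{2+\delta}^2,\tag{7}$$

and the last term can be omitted under (C4b). In that case we write $\Psi^{>p}$ for the part of the Hermite expansion of degree greater than $p$.

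**Lemma 2.** *Let $\Psi\in L^{2+2\delta}$ have length $M$. Let $X=\sum a_i\Psi_i$, summed over at most $T$ consecutive indices, with $|a_i|\le T^{-1/2}$.*

*(a) Under (C4a), if $\Psi$ is reduced, then $\|X\|_{2+\delta}\le CM\|\Psi\|_{2+2\delta}$.*

*(b) Under (C4b), if $\Psi$ is reduced and $p\ge R$, then $\|X-X^{>p}\|_4\le C3^{p/2}M\|\Psi\|_2$ and $\|X^{>p}\|_2\le CM\|\Psi^{>p}\|_2$.*

*(c) Fix $\Psi$, and let $\bar\Psi_T$ be the average of $T$ consecutive shifts. If $\Psi$ is reduced, then $T\bar\Psi_T^2$ is uniformly integrable. For any $\Psi$ and any $\eta>0$,*

$$E\big[(1+\bar\Psi_T^2)\,1\{|\bar\Psi_T-E\Psi|>\eta\}\big]=o(1/T).$$

**Proof of Lemma 2.** By [19, Theorem 4.1], centered variables whose mixing coefficients decay faster than every power satisfy $\|\sum_{i\le T}\xi_i\|_{2+\delta}\le C\sqrt T\max\|\xi_i\|_{2+2\delta}$. Applying this to each residue class modulo $M$ gives (a).

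A Gaussian polynomial of degree at most $p$ satisfies $\|X\|_s\le(s-1)^{p/2}\|X\|_2$ for $s\ge2$ [20, Chapter 5]. Both $\Psi^{>p}$ and $\Psi-\Psi^{>p}$ are reduced, so (7) gives (b).

Uniform integrability in (c) follows from (a), or from (b) on letting $p\to\infty$. For general $\Psi$, (5) gives $\bar\Psi_T-E\Psi=A+B$. Here $TA^2$ is uniformly integrable, $B=0$ under (C4a), and $\|B\|_s=O(T^{-\alpha/2})$ for every $s$ under (C4b). The variable in the last display of the lemma is at most $CA^21\{|A|>\eta/2\}+CB^21\{|B|>\eta/2\}$, whose mean is $o(1/T)$. □

**Lemma 3.** *The scores exist, and the series for $\mathcal I$ converges absolutely. For every vector $d$, there is a sequence of reduced test functions $\psi$ along which $D\psi\to\mathcal Id$ and $\Gamma(\psi)\to d^T\mathcal Id$.*

**Proof of Lemma 3.** It suffices to find reduced statistics with these limits, in $L^{2+\delta}$ under (C4a) and in $L^2$ under (C4b). Indeed, test functions are dense among statistics of a given length, and a dense subspace meets a closed subspace of finite codimension densely. By (7), $\Gamma$ is continuous on the reduced statistics of that length, as is $D$.

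*Case (C4a).* Condition successively on $\varepsilon_{-2^j},\dots,\varepsilon_{2^j}$. This gives $\ell_0=\sum_{j\ge0}\chi^{(j)}$, where $\chi^{(j)}$ is centered, has length $2^{j+1}+1$, and satisfies $\|\chi^{(j)}\|_{2+\delta}\le C4^{-j}$. By Lemma 1,

$$\sum_k|\operatorname{cov}(\chi_0^{(j)},\chi_k^{(j')})|\le C2^{\max(j,j')}4^{-j-j'}.$$

This is summable over $j$ and $j'$. The partial sums of $\sum_jd^T\chi^{(j)}$ are the required statistics.

*Case (C4b).* The marginal score $-\{(bf)'/f\}(G(z))$ equals $zg(z)-g'(z)$. It is centered and square integrable, so it can be written as $\sum_{j\ge0}\tilde\gamma_j\mathrm{He}_{j+1}/\sqrt{j!}$. The function $\tilde g=\sum\tilde\gamma_j\mathrm{He}_j/\sqrt{j!}$ solves the same differential equation as $g$, so $(g-\tilde g)\Phi'$ is constant. Now $g\Phi'=(bf)\circ G$ vanishes at infinity, and $\tilde g\Phi'$ is integrable. Hence $g=\tilde g$. It follows that $g(Z_0),g'(Z_0)\in L^2$ and

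$$\mathcal I_0=\sum_{j\ge0}(j+1)\gamma_j\gamma_j^T.\tag{8}$$

For centered jointly Gaussian $U$ and $A$, with $U$ standard, put $[v,U,A]=v(U)A-v'(U)E(UA)$. When $v,\tilde v$ and their derivatives are square integrable, the isometry for the Gaussian divergence [21, Section 1.3] states that

$$E\big([v,U,A][\tilde v,\tilde U,\tilde A]\big)=E(A\tilde A)\,E\{v(U)\tilde v(\tilde U)\}+E(U\tilde A)E(\tilde UA)\,E\{v'(U)\tilde v'(\tilde U)\}.\tag{9}$$

Given the other coordinates, $Z_i$ is normal, and its log density has derivative $-Z_i^*$. Also $b(\varepsilon_i)\partial_i=g(Z_i)\partial/\partial Z_i$. Integration by parts in $Z_i$ therefore gives (2) with $\ell_i=[g,Z_i,Z_i^*]$. By (9),

$$E(\ell_0\ell_k^T)=r^*(k)E\{g(Z_0)g(Z_k)^T\}+1(k=0)E\{g'(Z_0)g'(Z_0)^T\},\tag{10}$$

which is summable.

Let $\chi_p$ be continuous and even, with values in $[0,1]$, equal to zero near the origin and to one for $|\lambda|\ge1/p$. Approximate $\chi_p/\{(1-\cos\lambda)f_Z\}$ uniformly by an even trigonometric polynomial, and multiply the latter by $1-\cos\lambda$. This gives a polynomial $\hat\beta(\lambda)=\sum\beta_ke^{ik\lambda}$ with $\sum\beta_k=0$ and $|\hat\beta f_Z-\chi_p|\le1/p$. As $p\to\infty$, both $\hat\beta$ and $\hat\beta^2f_Z$ converge boundedly to $1/f_Z$ at every point, including the origin. Moreover, $\beta*r$ converges in $\ell^2$ to the unit mass at zero.

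Put $v=d^Tg$ and $\psi=[v,Z_0,\sum\beta_kZ_k]$. Replacing $Z$ by $Z+a$ leaves $\sum\beta_kZ_k$ unchanged, so the mean of $\psi$ remains zero by Gaussian integration by parts. Thus $\psi$ is reduced. By (9),

$$\Gamma(\psi)=\sum_k(\beta*\beta*r)(k)\,E\{v(Z_0)v(Z_k)\}+\sum_k(\beta*r)(k)^2E\{v'(Z_0)v'(Z_k)\},$$

$$D\psi=\sum_k\beta_kE\{v(Z_0)g(Z_k)\}+(\beta*r)(0)\,E\{v'(Z_0)g'(Z_0)\}.$$

The sequence $\beta*\beta*r$ is summable because $\sum\beta_k=0$. The first sums in these two formulas are therefore the integrals of $\hat\beta^2f_Z$ and $\hat\beta$ against fixed finite spectral measures. Bounded convergence and (10) give the required limits. □

For finitely supported $\omega$, write $\Psi_\omega=\sum_k\omega_kQ_k(\varepsilon_0,\varepsilon_1,\dots)$ and $J_j(\omega)=J_j(\Psi_\omega)$. The next lemma shows that running quantiles exhaust the information.

**Lemma 4.** *Let $\mathcal I$ be nonsingular.*

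*(a) There are finitely supported $\omega^{(0)},\dots,\omega^{(R)}$ with $\mathbf 1^T\omega^{(j)}=0$ and $J_l(\omega^{(j)})=1(l=j)$ for $0\le l\le R$.*

*(b) For every $\eta>0$, there is a finitely supported $\omega$ such that $\mathbf 1^T\omega=1$, $\Psi_\omega$ is reduced, and $\Gamma(\Psi_\omega)<V+\eta$.*

**Proof of Lemma 4.** Call a function $W$ a *contrast* if $W(a\mathbf 1+\lambda x)=\lambda W(x)$, and call $T$ *equivariant* if $T(x)-x_0$ is a contrast. Here $a$ is real, $\lambda=1$ in Model 1, and $\lambda>0$ in Model 2.

*Step 1: an equivariant statistic.* Apply Lemma 3 to the columns of $\mathcal I^{-1}$, and make a linear transformation close to the identity. We obtain a vector $\psi$ of reduced test functions such that $D\psi^j$ is the $j$th unit vector and $\Gamma(\psi^1)<V+\eta$.

For $x\in\mathbb R^M$, let $A_x(\theta)$ be the average of $\psi$ over all consecutive sub-blocks of $e^{-\theta_2}(x-\theta_1\mathbf 1)$. At $x=\varepsilon=(\varepsilon_0,\dots,\varepsilon_{M-1})$, we have $EA_\varepsilon(0)=0$ and $E\nabla A_\varepsilon(0)=-I$. The second derivatives of $A_x$ are bounded on $|\theta|\le1$, uniformly in $x$ and $M$. Fix $\rho\le1$ such that $\|\nabla A_x(\theta)-\nabla A_x(0)\|\le1/4$ for $|\theta|\le\rho$.

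Put $s(x)=1$ in Model 1 and $s(x)=\sum|x_i-\bar x|/(ME|\varepsilon_0|)$ in Model 2. Consider the box

$$|\theta_1-\bar x|\le\rho s(x)/4,\qquad|\theta_2-\log s(x)|\le\rho/4 .$$

If $s(x)>0$ and $A_x$ has exactly one zero in this box, let $T(x)$ be its first coordinate. Otherwise let $T(x)=\bar x$. Then $T$ is equivariant and $|T(x)|\le C(1+M^{-1}\sum|x_i|)$.

Let $\mathcal E$ be the event that $|\bar\varepsilon|$, $|s(\varepsilon)-1|$, $|A_\varepsilon(0)|$ and $\|\nabla A_\varepsilon(0)+I\|$ are all at most a small constant $c$. Lemma 2(c) gives $E\{(1+T^2)1_{\mathcal E^c}\}=o(1/M)$.

On $\mathcal E$, the box lies between the centered balls of radii $2c$ and $\rho$. The map $\theta\mapsto\theta+A_\varepsilon(\theta)$ is a $\frac12$-contraction of the larger ball. Hence the box contains exactly one zero $\hat\theta$, and $|\hat\theta|\le2|A_\varepsilon(0)|$. Taylor's formula gives $\hat\theta=A_\varepsilon(0)+o_p(M^{-1/2})$. Since $M|A_\varepsilon(0)|^2$ is uniformly integrable,

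$$\|T-A^1_\varepsilon(0)\|_2=o(M^{-1/2})\qquad(M\to\infty).\tag{11}$$

*Step 2: making it reduced.* Under (C4a), put $W_0=s(x)$ and $\tilde J_0=J_0$.

Under (C4b), let $s_M\asymp M^{-\alpha/2}$ be the standard deviation of the block mean $\bar Z$, and put $\tilde J_l=s_M^lJ_l$. We have $\kappa:=J_1(\varepsilon_0)=E\{Z_0G(Z_0)\}>0$. By (5) and (11), $\bar\varepsilon-T=\kappa\bar Z+o_p(s_M)$. Choose bounded continuous functions $\chi_j$ with $E\{\chi_j(Z_0)\mathrm{He}_l(Z_0)\}=1(j=l)$ for $0\le j,l\le R$. Define the contrasts

$$W_j(x)=s(x)\,\chi_j\Big(\frac{\bar x-T(x)}{\kappa s_Ms(x)}\Big),$$

with $W_j=0$ where $s(x)=0$. Then $\|W_j-\chi_j(\bar Z/s_M)\|_2\to0$, and $\tilde J_l\{\chi_j(\bar Z/s_M)\}=1(j=l)$.

In both cases, Lemma 1 gives $|\tilde J_l(\Psi)|\le C\|\Psi\|_2$ for statistics of length $M$, uniformly in $M$. The matrix $\{\tilde J_l(W_j)\}$ therefore tends to the identity. Since $A_\varepsilon^1(0)$ is reduced, (11) also gives $\tilde J_l(T)=o(M^{-1/2})$.

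We can thus subtract from $T$ a combination of the $W_j$, with coefficients $o(M^{-1/2})$, to obtain a reduced equivariant statistic $T^*$. It still satisfies (11), and it is bounded in $L^{2+2\delta}$. By (7), $\Gamma\{T^*-A^1_\varepsilon(0)\}\to0$. Averaging shifts does not change $\Gamma$, so $\Gamma(T^*)\to\Gamma(\psi^1)$. Fix $M$ so large that $\Gamma(T^*)<V+\eta$ and $\{J_l(W_j)\}$ is invertible.

*Step 3: approximation by quantiles.* Let $y=(x_1-x_0,\dots,x_{M-1}-x_0)$, with an extra coordinate equal to 1 in Model 1. Contrasts are exactly the positively homogeneous functions of $y$. The span of those $Q_k-Q_1$ that involve only $x$ contains all differences of maxima of rational linear forms in $y$. By the lattice form of the Stone–Weierstrass theorem, these differences are uniformly dense among continuous functions on the unit sphere.

Continuous functions are dense in $L^{2+2\delta}$ of the finite measure $E[|y|^{2+2\delta}1\{y/|y|\in\cdot\}]$. The span is therefore dense among contrasts in $L^{2+2\delta}$. Approximating the $W_j$ and inverting the resulting matrix proves (a). Approximating $T^*-x_0$, and removing the small values of $J_0,\dots,J_R$ by means of (a), proves (b). □

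**Proof of Theorem 1.** Write $\epsilon_n$ for any quantity that is $O_p\{(\log n)^{-c}\}$ for some $c>0$, uniformly in $\omega$ where $\omega$ appears. This class is closed under square roots and under multiplication by powers of $q$.

Write $Q_{k,i}=Q_k(\varepsilon_i,\varepsilon_{i+1},\dots)$. For $k\le q$, the quantities $\|Q_k\|_{2+2\delta}$, $\|Q^\circ_k\|_{2+2\delta}$ and $|J_j(Q_k)|$ are at most $q^C$. Equivariance and the Lipschitz property give

$$Y_{k,i}=m(t_i)+\sigma(t_i)Q_{k,i}+O_{L^2}(q^C/n).\tag{12}$$

*Step 1: the empirical covariances.* For $1\le j\le R$, let $\Lambda_j=\operatorname{var}\{\sum_iu_{s,i}\mathrm{He}_j(Z_i)/j!\}$. If $j\alpha<1$, then $\Lambda_j\asymp N^{1-j\alpha}$, by Riemann sums and the strict positive definiteness of the kernel $|x-y|^{-j\alpha}$. If $j\alpha=1$, then $\Lambda_j\asymp\log N$. In both cases,

$$\Lambda_j\asymp\sum_{|k|\le 2N}|r(k)|^j\ge c\log n.\tag{13}$$

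Let $\sigma_s$ be the value of $\sigma$ at the start of segment $s$, and put

$$\xi_{s,k}=\sum_iu_{s,i}\sigma(t_i)Q^\circ_{k,i},\qquad\zeta_{s,j}=\Lambda_j^{-1/2}\sum_iu_{s,i}\sigma(t_i)\mathrm{He}_j(Z_i)/j!.$$

We have $\sum_iu_{s,i}\sigma(t_i)u_{s,i+l}\sigma(t_{i+l})=\sigma_s^2+O\{h+\min(1,|l|/N)\}$. Lemma 1 then gives, uniformly in $s$,

$$E(\xi_{s,k}\xi_{s,k'})=\sigma_s^2\Gamma(Q_k^\circ,Q^\circ_{k'})+O(n^{-c}),\qquad|E(\xi_{s,k}\zeta_{s,j})|\le q^C\Lambda_j^{-1/2}.$$

By (13) and orthogonality, $E(\zeta_{s,j}\zeta_{s,j'})=1(j=j')\{\sigma_s^2+O(h)\}$.

Let $U_s$ and $U_s'$ be any two of these sequences, and let $z_s$ be bounded and nonrandom. We claim that

$$\frac1S\sum_sz_sU_s\qquad\text{and}\qquad\frac1S\sum_s\{U_sU_s'-E(U_sU_s')\}\tag{14}$$

have $L^1$ norms $O\{(\log n)^{-c}\}$. For the first average, this follows from Lemma 1 and $S\asymp n^{1/7}$.

For the second average under (C4a), truncate the products at $S^{1/4}$. By Lemma 2(a), the $L^1$ error is at most $q^CS^{-\delta/8}$. By Lemma 1(a), the truncated average has variance $O(S^{-1/2})$.

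Under (C4b), put $p=\lceil\sqrt{\log n}\rceil$. Let $\tilde Z=\rho Z+\sqrt{1-\rho^2}Z'$, where $\rho=1-1/p$ and $Z'$ is an independent copy of $Z$, and put $\tilde\varepsilon_i=G(\tilde Z_i)$. A given point separates $Z_0$ and $\tilde Z_0$ with probability at most $Cp^{-1/2}$. Since $G$ is monotone,

$$E|\varepsilon_0-\tilde\varepsilon_0|\le C\int\min(p^{-1/2},x^{-2})\,dx\le Cp^{-1/4}.$$

Interpolation with (C3) gives $\|\varepsilon_0-\tilde\varepsilon_0\|_2\le Cp^{-c}$. In $\|Q_k(\varepsilon)-Q_k(\tilde\varepsilon)\|_2^2$, the Hermite component of degree $j$ has weight $2(1-\rho^j)$, which exceeds 1 for $j>p$. Hence $\|Q_k^{>p}\|_2\le q^Cp^{-c}$.

By Lemma 2(b), discarding the degrees above $p$ in $U_s$ and $U_s'$ changes the average by at most $q^Cp^{-c}$ in $L^1$. The remaining products have $L^2$ norm at most $q^C3^p=n^{o(1)}$; for the $\zeta_{s,j}$, which have degree at most $R$, use hypercontractivity directly. By Lemma 1(b), their average has variance at most $n^{o(1)}S^{-\alpha}$. This proves the claim.

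*Step 2: the criterion and the constraint.* The filter $u_s$ takes third differences. Therefore $m_s^*=\sum_iu_{s,i}m(t_i)$ and $\sigma_s^*=\sum_iu_{s,i}\sigma(t_i)$ are $O(\sqrt Nh^3)=O(1)$. Put $\bar\sigma_2=S^{-1}\sum\sigma_s^2$ and

$$P(\omega)=\bar\sigma_2\Gamma(\Psi_\omega^\circ)+|\omega|^2/q,\qquad\Pi(\omega)=\bar\sigma_2\sum_{j=1}^R\Lambda_jJ_j(\omega)^2 .$$

Suppose that $\mathbf 1^T\omega=1$, so that $1\le q|\omega|^2$. Up to the remainder in (12), (5) gives

$$\omega^TX_s=m_s^*+J_0(\omega)\sigma_s^*+\sum_k\omega_k\xi_{s,k}+\sum_{j\ge1}\Lambda_j^{1/2}J_j(\omega)\zeta_{s,j}.$$

By Step 1,

$$\omega^T\hat H\omega=\frac1S\sum_s\{m_s^*+J_0(\omega)\sigma_s^*\}^2+P(\omega)+\Pi(\omega)+\epsilon_n\{|\omega|^2+\Pi(\omega)\}.\tag{15}$$

Let $\rho_n=n^{-1/2}$ under (C4a) and $\rho_n=n^{-\alpha/2}$ under (C4b). Let $\bar\sigma_1$ be the average of the $\sigma(t_i)$, $i\le n'$. By (5), (7) and (12), uniformly over all $\omega\in\mathbb R^q$,

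$$\hat c^T\omega=\bar\sigma_1J_0(\omega)+O_p(\rho_n)\Big\{|\mathbf 1^T\omega|+\sum_{j=1}^R|J_j(\omega)|\Big\}+O_p(q^Cn^{-1/2})|\omega|.\tag{16}$$

*Step 3: the weights.* Let $\mathcal A$ be the affine set of $\omega\in\mathbb R^q$ such that $\mathbf 1^T\omega=1$ and $\Psi_\omega$ is reduced. Let $\omega_n$ be the nonrandom minimizer of $P$ on $\mathcal A$. By Lemma 4(b),

$$\limsup_n\Gamma(\Psi_{\omega_n})\le V,\qquad P(\omega_n)=O(1),\qquad|\omega_n|^2=O(q).$$

By (16), adding $\epsilon_n\omega^{(0)}$ to $\omega_n$ makes it satisfy the empirical constraints, with probability tending to one. This leaves $\Pi$ equal to zero. By (15),

$$\hat\omega^T\hat H\hat\omega\le\frac1S\sum_sm_s^{*2}+P(\omega_n)+\epsilon_n=O_p(1).$$

Hence $|\hat\omega|^2=O_p(q)$ and $\Pi(\hat\omega)=O_p(1)$. Now (13) and (16) give $J_j(\hat\omega)=\epsilon_n$ for $0\le j\le R$. Using (15) again,

$$P(\hat\omega)+\Pi(\hat\omega)\le P(\omega_n)+\epsilon_n.$$

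The vector $\tilde\omega=\hat\omega-\sum_{j=0}^RJ_j(\hat\omega)\omega^{(j)}$ belongs to $\mathcal A$, and $P(\tilde\omega)=P(\hat\omega)+\epsilon_n$. Strong convexity gives $P(\tilde\omega)\ge P(\omega_n)+|\tilde\omega-\omega_n|^2/q$. Therefore

$$|\hat\omega-\omega_n|=\epsilon_n,\qquad\Pi(\hat\omega)=\epsilon_n.\tag{17}$$

Returning to (16), $J_0(\hat\omega)$ is $O_p(q^Cn^{-1/2})$ under (C4a) and $O_p(n^{-\alpha/2})$ under (C4b). In the latter case, set $\Delta_n=J_0(\hat\omega)$.

*Step 4: the limit law.* Put $K^*(x)=xK(x)/\mu_2$ and $\nu=\int K^{*2}=\nu_2/\mu_2^2$. The numbers $a_i=\sqrt{nh^3}\,w_i$ vanish for $|t_i-t_0|>h$, and otherwise

$$a_i=(nh)^{-1/2}\big[K^*\{(t_i-t_0)/h\}+O(1/N)\big].$$

Also $\sum w_i\sigma(t_i)=\sigma'(t_0)+O(h^2)$, and (13) gives $\sum a_i\sigma(t_i)\mathrm{He}_j(Z_i)=O_p(\Lambda_j^{1/2})$. By (5), (7), (12) and (17), the normalized error in the theorem equals $U_n+o_p(1)$, where

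$$U_n=\sum_ia_i\Psi_{\omega_n,i}.$$

Lemma 1 gives $EU_n^2=\nu\Gamma(\Psi_{\omega_n})+o(1)$, so $\limsup EU_n^2\le\nu V$.

Let $d=\mathcal I^{-1}e_1$, so that $d_1=d^T\mathcal Id=V$. Put

$$\Xi_n=\sum_ia_id^T\ell_i,\qquad\mathcal D=\sum_ia_i\,d^Tb(\varepsilon_i)\,\partial_i.$$

Then $E\Xi_n^2\to\nu V$, and $E(\mathcal D\phi)=E(\phi\,\Xi_n)$ for Lipschitz $\phi$. Equivariance gives $\sum_ld^Tb(x_l)\partial_l\Psi_{\omega_n}(x)=d_1+d_2\Psi_{\omega_n}(x)$ almost everywhere. Since $|a_{i+l}-a_i|\le CqN^{-3/2}$ for $0\le l<q$,

$$\mathcal DU_n=\sum_ia_i^2(V+d_2\Psi_{\omega_n,i})+O_{L^1}(q^C/N)\longrightarrow\nu V\quad\text{in }L^1.$$

Thus $E(U_n\Xi_n)\to\nu V$, and hence $E(U_n-\Xi_n)^2\to0$.

We finish with Stein's characterization of the normal law. Taking $\phi=e^{itU_n}$ shows that $\varphi_n(t)=Ee^{itU_n}$ satisfies $\varphi_n'(t)=-\nu Vt\,\varphi_n(t)+o(1)$, locally uniformly in $t$. Therefore $\varphi_n(t)\to e^{-\nu Vt^2/2}$. □

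**Proof of Theorem 2.** Let $d=\mathcal I^{-1}e_1$. The flow of the vector field $d^Tb$ is

$$\tau_u(x)=e^{d_2u}x+d_1\int_0^ue^{d_2v}dv.\tag{18}$$

Take a smooth function $k$ with compact support in $(-1,1)$, and put $a(t)=(nh)^{-1/2}k\{(t-t_0)/h\}$. Consider the submodel $Y_i=\tau_{\theta a(t_i)}(\varepsilon_i)$, $|\theta|\le A$. It has the form (1). Since $(nh)^{-1/2}\asymp h^3$, its parameters $(m_\theta,\sigma_\theta)$ lie in $\Theta(L)$ for large $L$. Uniformly in $\theta$, $\sigma_\theta(t_0)\to1$ and

$$\sqrt{nh^3}\{m_\theta'(t_0)+B_n(m_\theta)\}\to\theta V\!\int K^*k,\qquad\sqrt{nh^3}\,m'_\theta(t_0)\to\theta Vk'(0).\tag{19}$$

Put $\Xi=\sum_ia(t_i)d^T\ell_i$, so that $E\Xi=0$ and $E\Xi^2\to V\int k^2$. For a test function $\phi$, the flow property and (2) give $\frac{d}{d\theta}E\phi(Y)=E\{\phi(Y)\Xi\}$.

We now follow the van Trees argument [22]. Give $\theta$ a smooth density $\pi$ supported in $[-A,A]$, with Fisher information $C/A^2$. Integrating $\frac d{d\theta}[\pi(\theta)E\{\phi(Y)-\theta\}]$ gives

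$$E[\{\phi(Y)-\theta\}\{\Xi+\pi'(\theta)/\pi(\theta)\}]=1.$$

Hence $E\{\phi(Y)-\theta\}^2\ge(E\Xi^2+C/A^2)^{-1}$. By density in $L^2$, this holds for all bounded measurable $\phi$.

Projecting an estimator onto the range of the target does not increase its loss. After this projection, the truncation at $L$ is inactive for large $L$. By (19),

$$\lim_{L\to\infty}\liminf_n\mathcal R_n(L)\ge\frac{V^2(\int K^*k)^2}{V\int k^2+C/A^2}.$$

Let $A\to\infty$, and then let $k\to K^*$ in $L^2$. The last assertion follows from the second limit in (19), with $k'(0)\ne0$. □

**Proof of Theorem 3.** (a) For a statistic $\Psi\in L^{2+\delta}$, the Cauchy–Schwarz inequality for $\Gamma$ gives $(d^TD\Psi)^2\le\Gamma(\Psi)\,d^T\mathcal Id$. We have $D\varepsilon_0=e_1$. In Model 2, the second coordinate of $D|\varepsilon_0|$ is $E|\varepsilon_0|>0$. Hence $d^T\mathcal Id>0$ for $d\ne0$. Taking $\Psi=\varepsilon_0$ and $d=\mathcal I^{-1}e_1$ gives $V\le\Gamma(\varepsilon_0)$.

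(b) Sum (10) over $k$, using $E\{g(Z_0)g(Z_k)^T\}=\sum_jr(k)^j\gamma_j\gamma_j^T$. The term $j=0$ vanishes because $\sum r^*(k)=0$. This gives the equality in (4).

For $j\ge1$, write $r(k)^{j-1}=\int e^{iku}d\mu(u)$, where $\mu$ is a probability measure. Then

$$\sum_kr^*(k)r(k)^j=\int\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f_Z(\lambda)}{f_Z(\lambda+u)}\,d\lambda\,d\mu(u)\ge1$$

by Jensen's inequality, since the logarithm of the ratio integrates to zero. With (8), this proves the inequality in (4).

It also shows that $d^T\mathcal Id=0$ exactly when $d^Tg$ is constant. For $d\ne0$, this constant is nonzero, and we may rescale $d$ so that $G'=d_1+d_2G$. The solutions are affine if $d_2=0$, and are affine images of $e^{d_2z}$ otherwise. □

**Proof of Theorem 4.** The total variation distance between $N(0,\Sigma)$ and $N(x,\Sigma)$ stays away from one when $x^T\Sigma^{-1}x$ is bounded. Both parts use this fact with Le Cam's two-point method.

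(a) Choose $d$ with $G'=d_1+d_2G$. Then $d_1=EG'(Z_0)>0$, and the flow (18) satisfies $\tau_u(G(z))=G(z+u)$. Put $H=n^{-\alpha/(6+\alpha)}$ and $a(t)=H^3k\{(t-t_0)/H\}$, where $k$ is smooth and compactly supported with $k'(0)\ne0$.

Compare $Y_i=G(Z_i)$ with $Y_i=G\{Z_i+a(t_i)\}=\tau_{a(t_i)}(\varepsilon_i)$. Both have parameters in $\Theta(L)$, and their derivatives at $t_0$ differ by an amount of order $H^2$. By (6), the Gaussian shift satisfies $x^T\Sigma^{-1}x\le CH^6(nH)^\alpha=C$.

(b) Put $a_n=n^{-\alpha/2}$ and $c_n=EG(Z_0+a_n)$. Then $c_n\sim a_nE\{Z_0G(Z_0)\}$. Let $F_n$ be the law of $G(Z_0+a_n)-c_n$. Data from $(m+c_n\sigma,\sigma,F_n,r)$ have the form $m(t_i)+\sigma(t_i)G(Z_i+a_n)$. By (6), the shift satisfies $x^T\Sigma^{-1}x\le Ca_n^2n^\alpha=C$. The two derivatives differ by $c_n\sigma'(t_0)$. □

## 6. Conclusions

A weighted average of running quantiles estimates a regression derivative as efficiently as if the joint law of the errors were known. This holds for the weakly dependent errors in (C4a). It also holds for the long-memory errors in (C4b), apart from normal errors and, in the heteroscedastic model, lognormal errors. In the heteroscedastic long-memory case with $\alpha\le4/7$, we determine the order $n^{-\alpha/2}$ of the error but not its best constant.

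The results are first-order limits for each fixed error law. The slow growth of $q$ was chosen to simplify the proof, and we make no finite-sample claim. Practical choices of the quantiles, and long memory outside the Gaussian copula class, are not treated here.
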